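\documentclass[]{IEEEtran}

\usepackage[compress]{cite}
\usepackage{amsmath}
\usepackage{amssymb}

\newenvironment{proof}{\par\noindent\textit{Proof:} }{\hfill$\square$\par}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\allowdisplaybreaks

\renewcommand{\H}{\mathcal{H}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ch}{\mathcal{E}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\LDP}{{\rm LDP}_{\epsilon}}
\newcommand{\id}{{\rm id}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Worst-Case Dimension Dependence of Finite-Sample Scalar Parameter Estimation Under Quantum Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
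This paper determines, up to absolute constants, the worst-case cost of quantum local differential privacy for estimating a scalar parameter of a pure qudit. Accuracy is required with probability $3/4$ at every parameter value, the same channel acts on every copy, and the privacy budget satisfies $\epsilon\leq 1$. If $n$ unprotected copies of a $d$-dimensional pure state suffice, then $\mathcal{O}((d+n\sqrt{d})\epsilon^{-2})$ privatized copies suffice for twice the error, using one fixed channel of output dimension $2^d$. Once $n$ exceeds a constant multiple of $\log d$, there are smooth one-parameter families for which every private channel needs this many copies. Hence the dimension cannot be removed from finite-sample guarantees, although it can be removed from bounds on the Fisher information. In the same range, the worst case for the depolarizing channel is larger by a factor of $\Theta(d)$. For mixed states with $d\geq 3$, the worst case under the best channel is $dn^2\epsilon^{-2}$ up to a factor of $\mathcal{O}(\log^2 d)$.
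\end{abstract}

\section{Introduction}
Differential privacy~\cite{dwork} limits how much a released output can depend on any one record. In its local version, every record is randomized before it leaves its owner, and the statistical cost depends strongly on the task. With a small privacy budget $\epsilon$, the Fisher information about a scalar parameter typically shrinks by a factor of order $\epsilon^2$~\cite{duchi,barnes}. Yet some learning problems that take logarithmically many samples in the alphabet size take polynomially many under local privacy~\cite{klnrs}.

In the quantum setting, the randomizer is a quantum channel~\cite{hirche,angrisani}. Using the quantum Cram\'{e}r-Rao bound, Farokhi~\cite{farokhi} obtained a sample complexity of $\Theta(\alpha^{-1}\epsilon^{-2})$ for estimating a scalar parameter of a qubit with variance $\alpha$. For qudits of dimension $d$, he derived the upper bound $\mathcal{O}(d\alpha^{-1}\epsilon^{-2})$ from the depolarizing channel. He left open whether the factor $d$ is needed, and proposed biased estimators for further study. Later work suggests that the dimension plays no role. Dimension-free bounds on the optimal private Fisher information, within a factor of $2.62$ of each other for pure families, are reported in~\cite[Sec.~10.30.42]{laif}. Estimating the mean of a known observable is also dimension-free~\cite{nuradha,shi}. The dimension-dependent lower bounds that we know of restrict the mechanism or the budget. They concern measurements with classical outputs~\cite{shi,butucea}, or purity and product testing at budgets so small that the channels break entanglement~\cite{bhalerao}.

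Fisher information, however, describes an estimator that is tuned to the true value of the parameter. This paper considers estimators, biased or not, that must succeed with probability $3/4$ at all values. Suppose that $n$ unprotected copies of a pure state achieve a given error. We ask how many privatized copies are needed for twice that error, when one channel is chosen optimally for the problem and applied to every copy, and the outputs are measured jointly. For $\epsilon\leq1$ and $n$ at least a constant multiple of $\log d$, we prove that the answer for the hardest problem is
\begin{align*}
\Theta\left(\frac{d+n\sqrt{d}}{\epsilon^2}\right).
\end{align*}
The lower bound holds for all private channels, whatever their output dimension. It is attained by smooth curves for which the squared error is $\alpha=\Theta(1/n)$, as in ordinary parametric estimation. At $\alpha=\Theta(1/\log d)$, it comes within a logarithm of $d\alpha^{-1}\epsilon^{-2}$. For $\alpha=\mathcal{O}(d^{-1/2})$, the worst-case dimension factor is $\sqrt{d}$, rather than $d$ or $1$. The upper bound uses an output space larger than the input space, which~\cite{farokhi} does not consider.

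The lower bound of order $n\sqrt d$ uses the second-moment method of signal detection~\cite{ingster}. The lower bound of order $d$ compares two mixtures of pure states, and we express one as a differential operator applied to the other. This step is inspired by the cumulant bound of Schramm and Wein~\cite{schramm}. The upper bound combines the correspondence between Poissonized symmetric statistics and Gaussian functionals~\cite{dynkin}, a sample-splitting device from principal component analysis~\cite{cai}, and the ordered quasi-probabilities of Cahill and Glauber~\cite{cahill}.

Section~\ref{sec:prelim} fixes the notation and proves the properties of private channels that we need. Section~\ref{sec:results} contains the sample complexity bounds, and Section~\ref{sec:conc} lists what remains open. Four lemmas, including the analysis of the hard instances, are proved in the appendix.

\section{Preliminary Material}\label{sec:prelim}

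\subsection{Complexity Notation}
The symbols $\mathcal{O}$, $\Omega$, and $\Theta$ hide absolute constants only. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

\subsection{Density Operators and Gaussian Variables}
Let $\H=\mathbb{C}^d$ with $d\geq2$. We write $\L(\H)$ for the linear operators on $\H$ and $\S(\H)$ for the density operators. A unit vector $\psi$ defines the pure state $[\psi]:=\psi\psi^\dag$, and $e_0,e_1$ are two fixed orthonormal vectors. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, while $\|\cdot\|$ is the operator norm or the Euclidean norm of a vector.

The circular complex Gaussian law with covariance $\Sigma$ is $\CN(0,\Sigma)$. The letter $G$ denotes a standard Gaussian vector in the real space of Hermitian matrices with inner product $\tr(AB)$. It satisfies $\E\|G\|\leq C\sqrt d$. We use two standard inequalities. First, a vector-valued polynomial $B$ of degree at most $k$ in Gaussian variables satisfies~\cite[Ch.~5]{janson}
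\begin{align}\label{eqn:hyper}
(\E\|B\|^4)^{1/4}\leq 3^{k/2}(\E\|B\|^2)^{1/2}.
\end{align}
Second, if $V$ is a Haar unitary of size $k\geq3$ and the real function $F$ is $\ell$-Lipschitz for $\|\cdot\|_2$, then~\cite[Thm.~5.17]{meckes}
\begin{align}\label{eqn:haar}
\Pr\{|F(V)-\E F(V)|\geq u\}\leq 2e^{-(k-2)u^2/(24\ell^2)}.
\end{align}

A positive semi-definite Hermitian form $g$ on $\L(\H)$ is called \emph{$t$-bounded} if $g(\Delta,\Delta)\leq t\|\Delta\|_1^2$ for all $\Delta$. Every positive semi-definite form $g$ is the \emph{covariance} of a circular complex Gaussian matrix $Z$, in the sense that
\begin{align*}
\E\{\overline{\tr(Z\Delta)}\tr(Z\Delta')\}=g(\Delta,\Delta').
\end{align*}
For a polynomial $q$ in the entries of $U\in\L(\H)$, let $q(\partial)$ be the constant-coefficient differential operator in the Hermitian variable $X$ for which $q(\partial)e^{\tr(UX)}=q(U)e^{\tr(UX)}$. Finally, by the Schur product theorem, if $a$ and $b-a$ are positive semi-definite kernels, then so is $e^{b}-e^{a}=e^a(e^{b-a}-1)$.

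\subsection{Quantum Differential Privacy}
A channel is a completely positive trace-preserving map from $\L(\H)$ to the operators on any finite-dimensional space.

\begin{definition}[\cite{hirche,angrisani}]
A channel $\ch$ belongs to $\LDP$ if $\ch(\rho)\preceq e^\epsilon\ch(\rho')$ for all $\rho,\rho'\in\S(\H)$. Equivalently, changing the input changes the probability of any measurement outcome by a factor of at most $e^\epsilon$.
\end{definition}

Our lower and upper bounds each depend on the channel through one number.

\begin{definition}
A channel $\ch$ has \emph{leakage at most $\kappa$} if, on the joint support of its outputs, there is an operator $\sigma\succ0$ such that the map $\Psi(X):=\ch(X)-\tr(X)\sigma$ satisfies
\begin{align*}
\Psi(\rho)\succeq0,\qquad \tr(\Psi(\rho)\sigma^{-1}\Psi(\rho))\leq\kappa
\end{align*}
for all $\rho\in\S(\H)$. It is \emph{$v$-decodable} if there is a linear map $L$ with $L(O^\dag)=L(O)^\dag$ such that
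\begin{align*}
\tr(\ch(\rho)L(O))&=\tr(\rho O),\\
\tr(\ch(\rho)L(O)^\dag L(O))&\leq v\|O\|_2^2
\end{align*}
for all $\rho\in\S(\H)$ and $O\in\L(\H)$.
\end{definition}

We use two particular channels. The first is the depolarizing channel of~\cite{hirche,farokhi},
\begin{align*}
\mathcal{D}(\rho):=\frac{I+(e^\epsilon-1)\rho}{d-1+e^\epsilon}.
\end{align*}
For the second, let $a_1,\dots,a_d$ be fermionic annihilation operators on a space of dimension $2^d$, and set
\begin{align*}
S(O)&:=2\sum_{i,j}O_{ij}a_i^\dag a_j-\tr(O)I,\\
\ch_\star(\rho)&:=2^{-d}\big(I+\gamma S(\rho)\big),\qquad \gamma:=\tanh(\epsilon/2).
\end{align*}
In every basis of $\H$, the channel $\ch_\star$ acts as a noisy unary encoding, in the spirit of RAPPOR~\cite{rappor}.

\begin{lemma}\label{lem:channels}
Let $0<\epsilon\leq1$.
\begin{itemize}
\item[(a)] Every $\ch\in\LDP$ has leakage at most $7\epsilon^2$.
\item[(b)] $\ch_\star$ belongs to $\LDP$ and is $(10/\epsilon^2)$-decodable.
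\item[(c)] $\mathcal{D}$ has leakage at most $3\epsilon^2/d$ and is $(2d/\epsilon^2)$-decodable.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take $\sigma=e^{-\epsilon}\ch(I/d)$. Then $0\preceq\Psi(\rho)\preceq(e^{2\epsilon}-1)\sigma$, so $\Psi(\rho)\sigma^{-1}\Psi(\rho)\preceq(e^{2\epsilon}-1)\Psi(\rho)$. The right-hand side has trace $(e^{2\epsilon}-1)(1-e^{-\epsilon})\leq7\epsilon^2$.

(b) Let $O$ be Hermitian with eigenvalues $o_i$. After a unitary change of modes, $S(O)=\sum_io_i(2a_i^\dag a_i-I)$, whose eigenvalues are the $2^d$ sums $\sum_i\pm o_i$. Therefore $\tr S(O)=0$, $\|S(O)\|=\|O\|_1$, and $2^{-d}\tr(S(O)^2)=\|O\|_2^2$. By polarization, $2^{-d}\tr(S(O)S(O'))=\tr(OO')$ on all of $\L(\H)$. The Choi matrix of $\ch_\star$ is $2^{-d}((1-\gamma)I+2\gamma(a_i^\dag a_j)_{i,j})\succeq0$, so $\ch_\star$ is a channel. Its outputs lie between $2^{-d}(1-\gamma)I$ and $2^{-d}(1+\gamma)I$, and $(1+\gamma)/(1-\gamma)=e^\epsilon$. The decoder $L=S/\gamma$ gives $v=(1+\gamma)/\gamma^2\leq10/\epsilon^2$.

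(c) Put $b=d-1+e^\epsilon\in[d,2d]$. The choice $\sigma=I/b$ gives $\kappa=(e^\epsilon-1)^2/b\leq3\epsilon^2/d$. Let $L$ fix $I$ and multiply traceless matrices by $b/(e^\epsilon-1)\geq1$. Since $\|\mathcal{D}(\rho)\|\leq e^\epsilon/b$, we can take $v=be^\epsilon/(e^\epsilon-1)^2\leq2d/\epsilon^2$.
\end{proof}

The next lemma drives the lower bounds. It extends the acceptance probability of a test to the whole positive semi-definite cone, with control of all its derivatives.

\begin{lemma}\label{lem:smooth}
Let $\ch$ have leakage at most $\kappa$, let $0\preceq W\preceq I$ act on $N$ outputs, and put $t=4N\kappa$. There are a number $\tau\in[1/2,1]$, a smooth real function $f$ on the Hermitian matrices, and a $t$-bounded form $g$ such that $f(\rho)=\tau\tr(W\ch(\rho)^{\otimes N})$ on $\S(\H)$ and the following hold for all $X,X'\succeq0$.
\begin{itemize}
\item[(a)] For every compactly supported complex measure $\mu$ on the Hermitian matrices,
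\begin{align*}
\Big|\int\! f(X\!+\!\Delta)\,d\mu(\Delta)\Big|^2\!\leq\!\iint\! e^{g(\Delta,\Delta')}d\bar\mu(\Delta)d\mu(\Delta').
\end{align*}
\item[(b)] If $Z$ has covariance $g'\succeq g$, then $|q(\partial)f(X)|^2\leq\E|q(Z)|^2$ for every polynomial $q$.
\item[(c)] $|f(X)-f(X')|\leq\sqrt t\,\|X-X'\|_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K(X)=N(\sigma+\Psi(X))$ and define
\begin{align*}
\Gamma(X)=e^{-\tr K(X)}\bigoplus_{k\geq0}\frac{K(X)^{\otimes k}}{k!},\qquad f(X)=\tr(\widetilde W\Gamma(X)),
\end{align*}
where $\widetilde W$ equals $W\otimes I$ on the blocks $k\geq N$ and vanishes on the others. For a state $\rho$, we have $K(\rho)=N\ch(\rho)$. Thus $f(\rho)$ has the stated form, with $\tau$ the probability that a Poisson variable of mean $N$ is at least $N$. That variable has median $N$, so $\tau\geq1/2$.

For $X\succeq0$, we have $K(X)\succeq N\sigma$, so $\Gamma(X)$ has unit trace and positive definite blocks. Summing the exponential series gives
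\begin{align*}
\tr\big(\Gamma(X+\Delta)\Gamma(X)^{-1}\Gamma(X+\Delta')\big)=e^{g_X(\Delta,\Delta')},
\end{align*}
where $g_X(\Delta,\Delta'):=N^2\tr(\Psi(\Delta)^\dag K(X)^{-1}\Psi(\Delta'))$. Let $g:=g_0$, so that $g_X\preceq g$. The seminorm defined by $g$ is at most $\sqrt{N\kappa}$ on states. It is therefore at most $\sqrt{N\kappa}\|\Delta\|_1$ for Hermitian $\Delta$, and at most twice this in general. Hence $g$ is $t$-bounded.

Put $A=\int\Gamma(X+\Delta)d\mu(\Delta)$. By the Cauchy--Schwarz inequality,
\begin{align*}
|\tr(\widetilde WA)|^2\leq\tr(A^\dag\Gamma(X)^{-1}A)=\iint e^{g_X}d\bar\mu\,d\mu.
\end{align*}
The Schur product theorem allows us to replace $g_X$ by $g$, which proves~(a), and then by $g'$. With $g'$, the double integral equals $\E|\int e^{\tr(Z\Delta)}d\mu(\Delta)|^2$. Take for $\mu$ a finite-difference approximation of $q(\partial)$ and let the step tend to zero. Dominated convergence gives~(b). Applying~(b) with $g'=g$ and $q(U)=\tr(U(X-X'))$ along the segment from $X'$ to $X$ gives~(c).
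\end{proof}

For the upper bounds, we turn functions of a noisy matrix into observables on privatized copies. The pairing of exponentials in the proof is an operator version of the one in~\cite{dynkin}.

\begin{lemma}\label{lem:transfer}
Let $\ch$ be $v$-decodable, let $s,\delta>0$, and let $h$ be a bounded measurable map from the Hermitian matrices to $\R^J$, with $J$ finite. Let $k$ be Poisson with mean $\bar N=v/s^2$. There are Hermitian operators $H_j^{(k)}$ on $k$ outputs such that, for all $\rho\in\S(\H)$ and $p\in\R^J$,
\begin{align*}
\Big(\E_k\sum_j\tr\big(\ch(\rho)^{\otimes k}&(H^{(k)}_j-p_jI)^2\big)\Big)^{1/2}\\
&\leq\big(\E\|h(\rho+sG)-p\|^2\big)^{1/2}+\delta.
\end{align*}
\end{lemma}

\begin{proof}
For Hermitian $O$, pair the function $h_O(Y)=\exp(\tr(OY)-s^2\|O\|_2^2/2)$ with the operator $H_O=(I+L(O)/\bar N)^{\otimes k}$. With $Y=\rho+sG$, we have
\begin{align*}
\E\{h_O(Y)h_{O'}(Y)\}&=e^{\tr(\rho(O+O'))}e^{s^2\tr(OO')},\\
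\E_k\tr(\ch(\rho)^{\otimes k}H_OH_{O'})&=e^{\tr(\rho(O+O'))}e^{a(O,O')},
\end{align*}
where $a(O,O')=\tr(\ch(\rho)L(O)L(O'))/\bar N$. The kernel $a$ is positive semi-definite. So is $s^2\tr(OO')-a(O,O')$, by decodability. By the Schur product theorem, any finite real combination of the $H_O$ has second moment at most that of the same combination of the $h_O$. Since $O=0$ pairs the constant $1$ with $I$, the claim holds with $\delta=0$ whenever each $h_j$ is such a combination.

These combinations are dense in $L^2$ of the law of $\sqrt2sG$~\cite[Ch.~2]{janson}. The laws of $\rho+sG$ have densities with respect to that law which are bounded uniformly in $\rho$. Approximating $h$ therefore proves the general case.
\end{proof}

\section{Parameter Estimation Sample Complexity}\label{sec:results}

A \emph{model} is a set of pairs $(\lambda,\rho)$, with $\rho\in\S(\H)$ and $\lambda$ in a bounded interval $\Lambda$. It is \emph{pure} if all its states are pure. This covers the curves $\lambda\mapsto\rho_\lambda$ of~\cite{farokhi} over a bounded range, as well as problems with nuisance parameters. We measure accuracy by a success probability, as is done in finite-sample metrology~\cite{meyer}.

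\begin{definition}[Sample Complexity]
Given a model and a channel $\ch$, let $N_\alpha(\ch)$ be the least $N\geq1$ for which some measurement on $N$ outputs, with real outcome $\hat\lambda$, satisfies
\begin{align*}
\Pr\{(\hat\lambda-\lambda)^2>\alpha\}\leq1/4\quad\mbox{on }\ch(\rho)^{\otimes N}
\end{align*}
for every pair $(\lambda,\rho)$ of the model.
\end{definition}

The cost without privacy is $N_\alpha(\id)$, where $\id$ is the identity channel. Let ${\rm Pure}(d,n)$ be the set of problems, each consisting of a pure model in dimension $d$ and a number $\alpha>0$, with $N_\alpha(\id)\leq n$. The following is our main result.

\begin{theorem}\label{thm:pure}
There are absolute constants $C_0,C_1,C_2>0$ such that, for all $d\geq2$, integers $n\geq C_0\log d$, and $0<\epsilon\leq1$,
\begin{align*}
C_1\frac{d+n\sqrt d}{\epsilon^2}\leq\sup_{{\rm Pure}(d,n)}\,\inf_{\ch\in\LDP}N_{4\alpha}(\ch)\leq C_2\frac{d+n\sqrt d}{\epsilon^2}.
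\end{align*}
The lower bound is attained with $\alpha=100/n$ by a smooth curve on $[0,\pi/2]$ that does not depend on $\epsilon$ and has $\|\partial_\lambda\rho_\lambda\|_2\geq1$ everywhere. The upper bound is attained by $\ch_\star$ and holds for all $n\geq1$.
\end{theorem}

\begin{proof}
\textit{Proving the Lower Bound:} Let $\alpha=100/n$. We construct a curve on which $n$ unprotected copies fail with probability at most $1/8$, while
\begin{align}\label{eqn:lower}
N_{4\alpha}(\ch)\geq c\,(d+n\sqrt d)/\kappa
\end{align}
for every channel with leakage at most $\kappa$. Lemma~\ref{lem:channels}(a) then gives the claim. Take $C_0$ so large that $50/\sqrt n\leq\pi/2$, and that $n<\sqrt d$ implies $d\geq d_0$, with $d_0$ as in Lemma~\ref{lem:subspaces} in the appendix. We define an angle $\theta$ and sets of pure states $\mathcal{X}_0,\mathcal{X}_1$ in two cases.
\begin{itemize}
\item Case~I: $n\geq\sqrt d$. Let $\theta=50/\sqrt n$ and $\mathcal{X}_0=\{[e_0]\}$. Let $\mathcal{X}_1$ consist of the states $[\cos\theta\,e_0+\sin\theta\,\phi]$ with $\phi\perp e_0$ a unit vector.
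\item Case~II: $n<\sqrt d$. Let $\theta=\pi/2$, and take the projections $P_i,P_i'$, $i\leq d^5$, of Lemma~\ref{lem:subspaces}. Let $\mathcal{X}_0$ consist of the pure states in the range of some $P_i+[e_0]$, and $\mathcal{X}_1$ of those in the range of some $P_i'+[e_1]$.
\end{itemize}
Let the model $\mathcal{M}$ be the union of $\{0\}\times\mathcal{X}_0$, $\{\theta\}\times\mathcal{X}_1$, and the arc of pairs $(\lambda,[\cos\lambda\,e_0+\sin\lambda\,e_1])$ with $\lambda\in[0,\pi/2]$.

We first show that $n$ unprotected copies give mean squared error at most $9/n$ on $\mathcal{M}$. Suppose that $\cos^2\hat\lambda$ is the frequency, in $k$ trials, of an event of probability $\cos^2\lambda\in(0,1)$, with both angles in $[0,\pi/2]$. Comparing an arc with its chord gives
\begin{align}
\E(\hat\lambda-\lambda)^2&\leq2\E\{(\cos\hat\lambda-\cos\lambda)^2+(\sin\hat\lambda-\sin\lambda)^2\}\nonumber\\
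&\leq\frac{2\E(\cos^2\hat\lambda-\cos^2\lambda)^2}{\cos^2\lambda\,\sin^2\lambda}=\frac2k.\label{eqn:binomial}
\end{align}
The estimate is exact when the probability is $0$ or $1$. In Case~I, it suffices to apply this to the outcome $[e_0]$ with $k=n$.

In Case~II, let $k=\lfloor n/2\rfloor$ and measure $k$ copies with $\{[e_0],[e_1],I-[e_0]-[e_1]\}$. If the third outcome never occurs, report the estimate in~\eqref{eqn:binomial}. On the arc this always happens, and on $\mathcal{X}_0\cup\mathcal{X}_1$ the report is then exact. Otherwise, let $\Pi$ be the spectral projection of $T=\sum_i(P_i+[e_0])^{\otimes k}$ on $[1/k,\infty)$, and measure it on $k$ further copies. Report $0$ if $\Pi$ occurs and $\pi/2$ if not. For $[\psi]\in\mathcal{X}_0$, we have $[\psi]^{\otimes k}\preceq T$, so the error probability is at most $\|(I-\Pi)T(I-\Pi)\|\leq1/k$. For $[\psi]\in\mathcal{X}_1$, we have $\|(P_i+[e_0])\psi\|\leq1/2$ for all $i$. As $\Pi\preceq kT$, the error probability is at most $kd^54^{-k}\leq1/k$ if $C_0$ is large. The mean squared error is thus at most $3/k\leq9/n$. In both cases,
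\begin{align}\label{eqn:nonprivate}
\Pr\{|\hat\lambda-\lambda|>9/\sqrt n\}\leq1/9\quad\mbox{on }\mathcal{M}.
\end{align}

Next, we replace $\mathcal{M}$ by a curve. Put $\eta=1/(100nd)$. Call two pairs \emph{close} if their parameters differ by at most $\eta$ and their states differ by at most $\eta$ in trace norm. The sets $\mathcal{X}_0$ and $\mathcal{X}_1$ are compact and path connected, and they contain the points of the arc at $0$ and $\theta$, respectively. Follow the arc, and at these two points make a closed tour inside $\mathcal{X}_0$, respectively $\mathcal{X}_1$, through a fine finite net. Spend a short parameter interval on each tour. Approximate the result uniformly by a smooth curve $[\psi_\lambda]$, choose smooth unit vectors $\chi_\lambda\perp\psi_\lambda$, and set
\begin{align*}
\rho_\lambda=[\cos\delta\,\psi_\lambda+e^{i\omega\lambda}\sin\delta\,\chi_\lambda].
\end{align*}
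For any small $\delta>0$, a large $\omega$ gives $\|\partial_\lambda\rho_\lambda\|_2\geq1$ everywhere. All these approximations can be made arbitrarily fine. We may therefore assume that every pair of the curve is close to a pair of $\mathcal{M}$, and conversely. By~\eqref{eqn:nonprivate}, on the curve we have $\Pr\{|\hat\lambda-\lambda|>10/\sqrt n\}\leq1/9+n\eta\leq1/8$. Hence $N_\alpha(\id)\leq n$.

Finally, suppose that $N$ privatized copies achieve error $2\sqrt\alpha=20/\sqrt n$ on the curve with probability $3/4$. Apply Lemma~\ref{lem:smooth} to the test $\{\hat\lambda>\theta/2\}$. If $t=4N\kappa>2nd$, then~\eqref{eqn:lower} holds, so assume that $t\leq2nd$. Then $\eta\sqrt t\leq1/50$. Since $\theta/2\geq25/\sqrt n$, the test accepts with probability at most $1/4$ when $\lambda\leq\eta$, and at least $3/4$ when $\lambda\geq\theta-\eta$. Lemma~\ref{lem:smooth}(c) gives
\begin{align*}
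\min_{\mathcal{X}_1}f-\max_{\mathcal{X}_0}f\geq\frac\tau2-2\eta\sqrt t>\frac1{20}.
\end{align*}
In Case~I, Lemma~\ref{lem:sphere} now forces $t\geq c\min\{n^2,n\sqrt d\}=cn\sqrt d$. In Case~II, Lemma~\ref{lem:subspaces} forces $t\geq cd$. In each case, $t\geq c\max\{d,n\sqrt d\}$, which proves~\eqref{eqn:lower}.

\textit{Proving the Upper Bound:} By Lemma~\ref{lem:channels}(b), it suffices to show that every problem in ${\rm Pure}(d,n)$ and every $v$-decodable channel satisfy
\begin{align}\label{eqn:upper}
N_{4\alpha}(\ch)\leq\big\lceil Cv(d+n\sqrt d)\big\rceil.
\end{align}
Take the estimator that uses $n$ unprotected copies. Project its outcome onto the closure of $\Lambda$, and round it to the nearest point of $2\sqrt\alpha\,\mathbb{Z}$, with ties rounded up. This defines a measurement $\{M_j\}$ with finitely many outcomes. For a pair $(\lambda,[\psi])$ of the model, let $p_j=\tr(M_j[\psi]^{\otimes n})$. There is a set $\mathcal{J}$ of at most two outcomes, each within $2\sqrt\alpha$ of $\lambda$, of total probability at least $3/4$. The restrictions of $p$ satisfy $\|p_{\mathcal{J}}\|^2\geq9/32$ and $\|p_{\mathcal{J}^c}\|^2\leq1/16$. Hence
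\begin{align}\label{eqn:ratio}
\|p\|\geq1/2,\qquad\|p_{\mathcal{J}^c}\|/\|p\|\leq\sqrt{2/11}<0.43.
\end{align}

We first estimate $p$ from the matrix $Y=[\psi]+sG$. Draw independent copies $G',G''$ of $G$, and form
\begin{align*}
Y_1=Y+sG',\qquad Y_2=Y-sG'+i\sqrt2\,sG''.
\end{align*}
These matrices are independent, and $Y_2-[\psi]$ has independent $\CN(0,4s^2)$ entries. Let $u$ be a unit top eigenvector of $Y_1$. From $u^\dag Y_1u\geq\psi^\dag Y_1\psi$, we get $|\psi^\dag u|^2\geq1-2\|Y_1-[\psi]\|$. By Markov's inequality, $|\psi^\dag u|^2\geq1/2$ except with probability at most $Cs\sqrt d$. Let $b\geq4$ be a constant. Conditionally on $u$,
\begin{align*}
\sqrt{bn}\,Y_2u=z+w,\qquad z=\sqrt{bn}\,(\psi^\dag u)\psi,
\end{align*}
where $w\sim\CN(0,\nu I)$ and $\nu=4bns^2$.

Extend $M_j$ to the symmetric Fock space over $\H$. On the $a$-particle subspace, use the compression of $M_j\otimes I$ if $a\geq n$, and zero if $a<n$. The vector of outcome probabilities in the coherent state of amplitude $z$ is then
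\begin{align*}
Q(z)=p\cdot\Pr\{{\rm Poisson}(\|z\|^2)\geq n\}.
\end{align*}
When $|\psi^\dag u|^2\geq1/2$, we have $\|z\|^2\geq bn/2$, and Chebyshev's inequality gives $\|Q(z)-p\|\leq8/b$. Lemma~\ref{lem:coherent} estimates $Q(z)$ from $z+w$ with mean squared error $\mathcal{O}(bns^2\sqrt d)$, provided that this quantity is small. Project the estimate onto the unit ball. This does not increase its distance from $p$, and it bounds that distance by $2$ on the exceptional event. Then average over $G'$ and $G''$. Choosing first $b$ large, and then $s^{-2}=C(d+n\sqrt d)$ with $C$ large, we obtain a bounded function $h$ such that, throughout the model,
\begin{align}\label{eqn:gaussian}
\big(\E\|h(Y)-p\|^2\big)^{1/2}\leq0.005.
\end{align}

Apply Lemma~\ref{lem:transfer} to $h$ with $\delta=0.005$. The private estimator draws the Poisson variable $k$, and measures $k$ outputs with the measurement that Lemma~\ref{lem:polar} associates with the operators $H_j^{(k)}$. Lemma~\ref{lem:polar}, Minkowski's inequality in $k$, and~\eqref{eqn:ratio} give
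\begin{align*}
\Pr\{j\notin\mathcal{J}\}\leq\Big(0.43+\frac{2\times0.01}{1/2}\Big)^2<0.23.
\end{align*}
With $\lceil50v/s^2\rceil$ copies available, the probability that $k$ exceeds the supply is at most $0.02$. The total failure probability is at most $1/4$, which proves~\eqref{eqn:upper}.
\end{proof}

The two terms in Theorem~\ref{thm:pure} play different roles. The term $d\epsilon^{-2}$ is the cost of locating the state roughly, and the lower bound shows that a single scalar can be this expensive. Beyond that, each unprotected copy is worth $\Theta(\sqrt d\,\epsilon^{-2})$ privatized copies in the worst case. The same proof determines the performance of the channel used in~\cite{farokhi}.

\begin{corollary}\label{cor:depolarizing}
For $d\geq2$, $n\geq C_0\log d$, and $0<\epsilon\leq1$,
\begin{align*}
\sup_{{\rm Pure}(d,n)}N_{4\alpha}(\mathcal{D})=\Theta\big((d^2+nd^{3/2})\epsilon^{-2}\big).
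\end{align*}
\end{corollary}

\begin{proof}
Substitute Lemma~\ref{lem:channels}(c) in~\eqref{eqn:lower} and~\eqref{eqn:upper}.
\end{proof}

The hard curves wind rapidly through the state space. When nuisance parameters are allowed, the factor $\sqrt d$ already appears in a basic task, namely estimating the angle to a known state.

\begin{corollary}\label{cor:angle}
Consider the model of all pure states in dimension $d\geq2$, with $\lambda=\arccos|e_0^\dag\psi|$. For $0<\alpha\leq1/4$ and $0<\epsilon\leq1$, we have $N_\alpha(\id)=\mathcal{O}(\alpha^{-1})$ and
\begin{align*}
\inf_{\ch\in\LDP}N_\alpha(\ch)=\Theta\left(\frac{\min\{\alpha^{-1},\sqrt d\}}{\alpha\epsilon^2}\right).
\end{align*}
\end{corollary}

\begin{proof}
The first claim follows from~\eqref{eqn:binomial}. For the lower bound, apply Lemmas~\ref{lem:smooth} and~\ref{lem:sphere} with $\theta=3\sqrt\alpha$ to the test $\{\hat\lambda>\theta/2\}$. If $\alpha^{-1}\geq\sqrt d$, the upper bound is Theorem~\ref{thm:pure} at accuracy $\alpha/4$, with $n=\mathcal{O}(\alpha^{-1})$. Otherwise, measure $\{[e_0],I-[e_0]\}$ and flip the outcome with probability $1/(1+e^\epsilon)$. This channel is in $\LDP$, and $\mathcal{O}(\alpha^{-2}\epsilon^{-2})$ outputs determine $\cos^2\lambda$ to within $c\alpha$ with probability $3/4$. That suffices, because $x\mapsto\arccos\sqrt x$ is H\"{o}lder continuous with exponent $1/2$.
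\end{proof}

\begin{remark}
The bounds transfer to mean squared error. By Markov's inequality, an estimator with mean squared error at most $\alpha$ throughout the model uses at least $N_{4\alpha}(\ch)$ copies. The lower bounds thus apply in particular to unbiased estimators whose variance is at most $\alpha$ for all $\lambda$. Conversely, take the median of $\mathcal{O}(\log(2+|\Lambda|^2/\alpha))$ runs of the estimator in Theorem~\ref{thm:pure}, and project it onto the closure of $\Lambda$. By Hoeffding's inequality, its mean squared error is at most $5\alpha$.
\end{remark}

\begin{remark}
Fisher information does not detect these costs. For a $v$-decodable channel, the observable $L(\partial_\lambda\rho_\lambda)$ has variance at most $v\|\partial_\lambda\rho_\lambda\|_2^2$, and its mean changes at rate $\|\partial_\lambda\rho_\lambda\|_2^2$. The output therefore has quantum Fisher information at least $\|\partial_\lambda\rho_\lambda\|_2^2/v$. At every point of the curve in Theorem~\ref{thm:pure}, the Cram\'{e}r-Rao bound thus asks for only $\mathcal{O}(\alpha^{-1}\epsilon^{-2})$ copies under $\ch_\star$, and $\mathcal{O}(d\alpha^{-1}\epsilon^{-2})$ under $\mathcal{D}$. The true requirements exceed both expressions by a factor of $\Omega(\sqrt d)$. This does not conflict with the Fisher information calculations in~\cite{farokhi,laif}, but it shows that they do not yield uniform finite-sample guarantees.
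\end{remark}

The upper bound in Theorem~\ref{thm:pure} needs the states to be pure. Define ${\rm All}(d,n)$ in the same way as ${\rm Pure}(d,n)$, with mixed states allowed.

\begin{theorem}\label{thm:mixed}
There are absolute constants $C_3,C_4>0$ such that, for all $d\geq3$, integers $n\geq C_0\log d$, and $0<\epsilon\leq1$,
\begin{align*}
C_3\frac{dn^2}{\epsilon^2\log^2d}\leq\sup_{{\rm All}(d,n)}\,\inf_{\ch\in\LDP}N_{4\alpha}(\ch)\leq C_4\frac{dn^2}{\epsilon^2}.
\end{align*}
\end{theorem}

\begin{proof}
For the lower bound, let $n_0=\lceil C_0\log d\rceil$, $\alpha=100/n_0$, and $\beta=\min\{1,32n_0/n\}$. Take the curve $\rho_\lambda$ of Theorem~\ref{thm:pure} for $n_0$ copies in dimension $d-1$. With $e_*$ an additional basis vector, consider the curve $\beta\rho_\lambda+(1-\beta)[e_*]$. Without privacy, we can measure $[e_*]$ on each of $n$ copies and discard those on which it occurs. By Chebyshev's inequality, at least $n_0$ copies of $\rho_\lambda$ remain, except with probability at most $1/8$. The estimator for $\rho_\lambda$ also fails with probability at most $1/8$, so $N_\alpha(\id)\leq n$.

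Now let $\ch\in\LDP$, with $\sigma$ and $\Psi$ as in Lemma~\ref{lem:channels}(a). For the channel $\rho\mapsto\ch(\beta\rho+(1-\beta)[e_*])$, use $\sigma+(1-\beta)\Psi([e_*])\succeq\sigma$ in place of $\sigma$. This turns $\Psi$ into $\beta\Psi$, so the leakage is at most $7\beta^2\epsilon^2$. By~\eqref{eqn:lower}, at least $cd\beta^{-2}\epsilon^{-2}$ copies are needed, which proves the lower bound.

For the upper bound, the proof of~\eqref{eqn:upper} used purity only to obtain~\eqref{eqn:gaussian}. We may assume that each $M_j$ is permutation invariant. Let $Q_j(X)=\tr(M_jX^{\otimes n})$, so that $p=Q(\rho)$. The $k$-th derivative tensor of $Q_j$ at $\rho$ is $n!/(n-k)!$ times the operator $M_{j,k}$ obtained by inserting $\rho$ in $n-k$ slots of $M_j$. The $M_{j,k}$ form a measurement on $k$ copies, so $\sum_j\|M_{j,k}\|_2^2\leq d^k$. The polynomial $h(Y)=\E_{G'}Q(Y+isG')$ satisfies $\E h(X+sG)=Q(X)$ for all $X$. Its Hermite expansion therefore gives
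\begin{align*}
\E\|h(\rho+sG)-p\|^2\leq\sum_{k\geq1}\frac{s^{2k}n^{2k}d^k}{k!}=e^{s^2n^2d}-1.
\end{align*}
After projection onto the unit ball, this yields~\eqref{eqn:gaussian} with $s^{-2}=Cdn^2$. The rest of the proof is unchanged.
\end{proof}

\section{Conclusions}\label{sec:conc}
For $\epsilon\leq1$ and $n\geq C_0\log d$, the hardest pure-state scalar problem that $n$ unprotected copies can solve takes $\Theta((d+n\sqrt d)\epsilon^{-2})$ identically privatized copies at twice the error. Several questions remain. The optimal order is attained here with output dimension $2^d$ and a collective measurement that we do not claim to be efficient. For dimension-preserving channels, Theorem~\ref{thm:pure} and Corollary~\ref{cor:depolarizing} leave a gap of order $d$. Large privacy budgets, channels that vary or adapt between copies, and the logarithmic gap in Theorem~\ref{thm:mixed} are also open.

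\appendix[Useful Lemmas]

\setcounter{lemma}{0}
\renewcommand{\thelemma}{\Alph{lemma}}

\begin{lemma}\label{lem:sphere}
Let $f$ and $t$ be as in Lemma~\ref{lem:smooth}. Let $\psi=\cos\theta\,e_0+\sin\theta\,\phi$, where $0<\theta\leq\pi/2$ and $\phi$ is a uniformly random unit vector orthogonal to $e_0$. There is an absolute constant $c>0$ such that $t\leq c\min\{\theta^{-4},\theta^{-2}\sqrt d\}$ implies $|\E f([\psi])-f([e_0])|\leq1/20$.
\end{lemma}

\begin{proof}
Write $[\psi]-[e_0]=A+B$, where
\begin{align*}
A=\sin\theta\cos\theta\,(\phi e_0^\dag+e_0\phi^\dag),\qquad B=\sin^2\theta\,([\phi]-[e_0]).
\end{align*}
Then $\|A\|_1,\|B\|_1\leq2\theta$, and also $\|B\|_1\leq2\theta^2$. Let primes denote an independent copy. Apply Lemma~\ref{lem:smooth}(a) at $X=[e_0]$, with $\mu$ the law of $A+B$ minus the point mass at zero. This gives
\begin{align*}
|\E f([\psi])-f([e_0])|^2\leq\E e^{{\rm Re}\,g(A+B,A'+B')}-1.
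\end{align*}
Expand the exponent into four terms. We have $|g(B,B')|\leq4t\theta^4$. Each of the other three terms is a real-linear function of $\phi$ given $\phi'$, or of $\phi'$ given $\phi$, with norm at most $4t\theta^2$. A linear function $\ell$ of a uniform unit vector in real dimension $2d-2\geq d$ satisfies $\E e^{\ell}\leq e^{\|\ell\|^2/(2d)}$. By H\"{o}lder's inequality with four equal exponents, the right-hand side is at most $\exp(96t^2\theta^4/d+4t\theta^4)-1$. This is below $1/400$ for small $c$.
\end{proof}

\begin{lemma}\label{lem:subspaces}
There are absolute constants $d_0$ and $c_1>0$ such that, for $d\geq d_0$, there exist nonzero orthogonal projections $P_i,P_i'$, $1\leq i\leq d^5$, onto subspaces of $\{e_0,e_1\}^\perp$ with the following properties.
\begin{itemize}
\item[(a)] $\|P_iP_j'\|\leq1/2$ for all $i,j$.
\item[(b)] For every $f$ as in Lemma~\ref{lem:smooth} with $t\leq c_1d$, there is an index $i$ such that $|\E f([\phi])-\E f([\phi'])|\leq1/20$, where $\phi$ and $\phi'$ are uniform unit vectors in the ranges of $P_i$ and $P_i'$.
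\end{itemize}
\end{lemma}

\begin{proof}
Let $r=\lfloor c_0d\rfloor$. We choose first $c_0$ small, then $c_1$ small, and then $d_0$ large. The conclusions of Lemma~\ref{lem:smooth} persist when $t$ is increased, so we set $t=c_1d$. Draw all the projections independently as $VP_0V^\dag$, where $P_0$ is a fixed projection of rank $r$ in $\{e_0,e_1\}^\perp$ and $V$ is a Haar unitary on that subspace. Below, $(P,P')$ denotes one independent pair.

\textit{Separating the Subspaces:} For a fixed unit vector $u$, the quantity $\|Pu\|$ is $1$-Lipschitz in $V$, and its mean is at most $\sqrt{r/(d-2)}\leq1/8$. By~\eqref{eqn:haar}, it exceeds $1/4$ with probability at most $2e^{-cd}$. The unit sphere of the range of $P'$ has a $1/2$-net with at most $5^{2r}$ points, and $\|PP'\|$ is at most twice the maximum of $\|Pu\|$ over this net. Thus~(a) fails with probability at most $2d^{10}5^{2r}e^{-cd}$, which tends to zero for small $c_0$.

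\textit{Comparing Two Mixtures:} Let $x\sim\CN(0,P/r)$ and $x'\sim\CN(0,P'/r)$ be independent, and put $X=xx^\dag$ and $X'=x'x'^\dag$. The polynomial
\begin{align*}
D_P(U):=\det(I-PU/r)
\end{align*}
has degree at most $r$, and $\E e^{i\tr(UX)}=1/D_P(iU)$ for Hermitian $U$. By Fourier inversion,
\begin{align}\label{eqn:inversion}
\E\{(D_P(\partial)\varphi)(X)\}=\varphi(0)
\end{align}
for smooth compactly supported $\varphi$. By a cutoff and dominated convergence,~\eqref{eqn:inversion} also holds for smooth $\varphi$ whose derivatives of every order, including order zero, are bounded on the positive semi-definite cone. By Lemma~\ref{lem:smooth}(b), this covers $f$, its derivatives, and their translates by elements of the cone.

On $\|U\|<r$, expand $R:=D_{P'}/D_P=1+\sum_{k\geq1}R_k$ into homogeneous polynomials, and define
\begin{align*}
q:=\sum_{k=1}^dR_k,\qquad\tilde q:=D_{P'}-(1+q)D_P.
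\end{align*}
Apply~\eqref{eqn:inversion} in $X'$ to the first term of $\tilde q$, and in $X$ to the second. This gives
\begin{align*}
\E\{\tilde q(\partial)f(X\!+\!X')\}=\E f(X)-\E f(X')-\E\{q(\partial)f(X')\}.
\end{align*}
By Lemma~\ref{lem:smooth}(b), for any $Z$ whose covariance dominates $g$,
\begin{align}\label{eqn:compare}
|\E f(X)-\E f(X')|\leq\sqrt{\E_Z|q(Z)|^2}+\sqrt{\E_Z|\tilde q(Z)|^2}.
\end{align}

\textit{Bounding the Two Polynomials:} Fix a Gaussian matrix $Z$ with $2t$-bounded covariance. For unit vectors $u$ and $w$, the variable $u^\dag Zw$ is circular Gaussian with variance at most $2t$. The norm $\|Z\|$ is at most twice the maximum of $|u^\dag Zw|$ over $u,w$ in a $1/4$-net with at most $9^{2d}$ points. Hence $\E\|Z\|^{4d}\leq18^{4d}(2d)!(2t)^{2d}$. By Jensen's inequality,
\begin{align}\label{eqn:moments}
\E(2\|Z\|/r)^{2k}\leq\vartheta^{2k}\quad\mbox{for }k\leq2d,\qquad\vartheta:=72\sqrt{dt}/r.
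\end{align}
Choosing $c_1$ small makes $\vartheta$ as small as we wish. In particular, we assume that $\vartheta\leq1/18$.

If $\|U\|\leq r/2$, then $PU/r$ has at most $r$ nonzero eigenvalues, each of modulus at most $1/2$. Thus $2^{-r}\leq|D_P(U)|\leq(3/2)^r$ and $|R(U)|\leq3^r$. By Cauchy's estimates and homogeneity, for every $U$ the parts of degree $k$ of $D_P$ and $R$ are bounded by $(3/2)^r(2\|U\|/r)^k$ and $3^r(2\|U\|/r)^k$, respectively. Since $\tilde q=D_P\sum_{k>d}R_k$, the polynomial $\tilde q$ has only terms of degree $k$ with $d<k\leq d+r$. Its part of degree $k$ is that of $-(1+q)D_P$, and so is bounded by
\begin{align*}
(r+1)(9/2)^r(2\|U\|/r)^k\leq9^k(2\|U\|/r)^k.
\end{align*}
By~\eqref{eqn:moments}, every pair $(P,P')$ therefore satisfies
\begin{align}\label{eqn:remainder}
\sqrt{\E_Z|\tilde q(Z)|^2}\leq\sum_{k>d}(9\vartheta)^k\leq18\vartheta.
\end{align}

To bound $q$, we use the randomness of the pair. Fix $U$ with $\|U\|\leq r/2$. Along the segment between $P=VP_0V^\dag$ and $\tilde P=\tilde VP_0\tilde V^\dag$, the matrix inside the determinant has an inverse of norm at most $2$. Differentiating the logarithm of the determinant gives
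\begin{align*}
\big|\log|D_P(U)|-\log|D_{\tilde P}(U)|\big|&\leq\|P-\tilde P\|_1\\
&\leq2\sqrt d\,\|V-\tilde V\|_2.
\end{align*}
By~\eqref{eqn:haar}, $\log|D_P(U)|$ deviates from its mean by $u$ or more with probability at most $2e^{-cu^2}$. As $P$ and $P'$ are independent and identically distributed, the means cancel in $\log|R(U)|$. Hence $\E_{P,P'}|R(U)|^2\leq C_5$ for an absolute constant $C_5$. Parseval's identity on the circle $\{e^{i\omega}U\}$ with $\|U\|=r/2$, followed by homogeneity, gives
\begin{align*}
\E_{P,P'}|R_k(U)|^2\leq C_5(2\|U\|/r)^{2k}\quad\mbox{for all }U.
\end{align*}
By circular symmetry, the variables $R_k(Z)$ are orthogonal. Together with~\eqref{eqn:moments}, this gives $\E_{P,P'}\E_Z|q(Z)|^2\leq2C_5\vartheta^2$. Call a pair \emph{good for $Z$} if $\E_Z|q(Z)|^2\leq4C_5\vartheta^2$. By Markov's inequality, a pair is good with probability at least $1/2$.

\textit{Covering All Channels:} Relative to the Hilbert--Schmidt inner product, a $t$-bounded form is a Hermitian matrix of size $d^2$ and norm at most $td$. By volume comparison, the set of these forms contains a $t$-net in operator norm with at most $(1+2d)^{d^4}$ elements. Add $t$ times the Hilbert--Schmidt inner product to each element. The resulting forms are $2t$-bounded, and every $t$-bounded form is dominated by one of them. The probability that one of them has no good pair among the $(P_i,P_i')$ is at most $(1+2d)^{d^4}2^{-d^5}$, which tends to zero. For $d\geq d_0$, we can therefore fix projections that satisfy~(a) and include a good pair for each of these forms.

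Given $f$, choose one of these forms that dominates $g$, and a pair that is good for it. The vector $\phi=x/\|x\|$ is uniform in the range of $P$, and $\E\|X-[\phi]\|_1=\E|\|x\|^2-1|\leq r^{-1/2}$. The same holds for $x'$. By~\eqref{eqn:compare},~\eqref{eqn:remainder}, and Lemma~\ref{lem:smooth}(c),
\begin{align*}
|\E f([\phi])-\E f([\phi'])|\leq(2\sqrt{C_5}+18)\vartheta+2\sqrt{t/r},
\end{align*}
which is at most $1/20$ for small $c_1$.
\end{proof}

In the next lemma, $\xi(z):=\bigoplus_{a\geq0}z^{\otimes a}/\sqrt{a!}$ is a vector in the symmetric Fock space over $\mathbb{C}^d$. The coherent state of amplitude $z$ is $e^{-\|z\|^2/2}\xi(z)$.

\begin{lemma}\label{lem:coherent}
Let $M_j\succeq0$ be finitely many operators on this Fock space with $\sum_jM_j\preceq I$, and let $Q_j(z)=e^{-\|z\|^2}\xi(z)^\dag M_j\xi(z)$. Suppose that $\vartheta:=(3\nu\sqrt d)^{1/2}\in(0,1/2]$ and $w\sim\CN(0,\nu I)$. There is a bounded real vector-valued function $h$ such that, for all $z\in\mathbb{C}^d$,
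\begin{align*}
\big(\E\|h(z+w)-Q(z)\|^2\big)^{1/2}\leq(1-\vartheta)^{-4}-1.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Pi_a$ project onto the $a$-particle subspace, and let $\mathsf{D}_y$ be the unitary displacement by $y$. Following~\cite{cahill}, set
\begin{align*}
T&=(1-\nu)^{-d}\sum_{a\geq0}\Big(\frac{-\nu}{1-\nu}\Big)^a\Pi_a,\\
h_j(y)&=\tr(M_j\mathsf{D}_yT\mathsf{D}_y^\dag).
\end{align*}
Since $\nu<1/2$, the operator $T$ is trace class and $h$ is bounded. The expectation of $\mathsf{D}_yT\mathsf{D}_y^\dag$ in the coherent state of amplitude $x$ is $(1-\nu)^{-d}e^{-\|x-y\|^2/(1-\nu)}$. Its average over $y=z+w$ is $e^{-\|x-z\|^2}$, which is also the expectation of the projection onto the coherent state of amplitude $z$. Coherent-state expectations determine a bounded operator, so $\E h(z+w)=Q(z)$. Replacing $M_j$ by $\mathsf{D}_z^\dag M_j\mathsf{D}_z$, we need only bound the variance at $z=0$.

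Since $\E h(z+w)=Q(z)$, the Taylor coefficients of $Q$ in $(z,\bar z)$ are the coefficients of $h$ in the orthogonal basis of complex Hermite polynomials. The Hermite polynomial with leading term $w^{\mathbf a}\bar w^{\mathbf b}$ has squared norm $\nu^{|\mathbf a|+|\mathbf b|}\mathbf a!\,\mathbf b!$. For independent $x,y\sim\CN(0,\nu I)$, the monomials $x^{\mathbf a}\bar y^{\mathbf b}$ are orthogonal and have the same norms. Therefore, with $B_j(x,y):=\xi(y)^\dag M_j\xi(x)$,
\begin{align}\label{eqn:bargmann}
\E\|h(w)-Q(0)\|^2=\E\|e^{-y^\dag x}B(x,y)-Q(0)\|^2.
\end{align}
Let $B^{ab}$ be the part of $B$ of degree $a$ in $x$ and degree $b$ in $\bar y$. Since $\E\{(xx^\dag)^{\otimes a}\}=\nu^aa!\,\Pi_a$, we have
\begin{align*}
\E\|B^{ab}\|^2=\nu^{a+b}\sum_j\|\Pi_bM_j\Pi_a\|_2^2.
\end{align*}
The sum is at most $\sum_j\tr(\Pi_aM_j^2)\leq\tr\Pi_a\leq d^a$, and likewise at most $d^b$. Hence $\E\|B^{ab}\|^2\leq(\nu\sqrt d)^{a+b}$. By~\eqref{eqn:hyper}, the $L^4$ norm of $B-Q(0)$ is at most
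\begin{align*}
\sum_{(a,b)\neq(0,0)}\vartheta^{a+b}=(1-\vartheta)^{-2}-1=:\zeta.
\end{align*}
Taking the single operator $I$ in place of $\{M_j\}$, and changing the sign of $x$, shows that $e^{-y^\dag x}-1$ also has $L^4$ norm at most $\zeta$. Since $\|Q(0)\|\leq1$, H\"{o}lder's inequality bounds the square root of~\eqref{eqn:bargmann} by $\zeta^2+2\zeta=(1-\vartheta)^{-4}-1$.
\end{proof}

The last lemma uses a square-root measurement~\cite{hausladen} to read out observables that need not commute.

\begin{lemma}\label{lem:polar}
For Hermitian matrices $H_1,\dots,H_J$, there is a measurement with outcomes $1,\dots,J$ such that, for every state $\sigma$, vector $p\in\R^J$, and set $\mathcal{B}$ of outcomes,
\begin{align*}
\|p\|\sqrt{\Pr\nolimits_\sigma\{j\in\mathcal{B}\}}\leq\|p_{\mathcal{B}}\|+2\delta,
\end{align*}
where $\delta^2=\sum_j\tr(\sigma(H_j-p_jI)^2)$.
\end{lemma}

\begin{proof}
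Stack the $H_j$ into a block column $A$, and write $A=V|A|$ with $V$ an isometry. The measurement applies $V$ and reads the block index. We have $\|A\sqrt\sigma-p\otimes\sqrt\sigma\|_2=\delta$. Also, $(\sum_jp_jH_j)^2\preceq\|p\|^2A^\dag A$, so operator monotonicity of the square root gives $\sum_jp_jH_j\preceq\|p\|\,|A|$. Expanding the squares now shows that $\|(|A|-\|p\|I)\sqrt\sigma\|_2\leq\delta$. Applying $V$ and the triangle inequality gives
\begin{align*}
\big\|\,\|p\|V\sqrt\sigma-p\otimes\sqrt\sigma\,\big\|_2\leq2\delta.
\end{align*}
Restricting to the blocks in $\mathcal{B}$ proves the claim.
\end{proof}

\end{document}
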